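\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{amssymb,mathtools,enumerate}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title[A short convergence proof]{A short convergence proof for generalized matrix nearness problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the global and linear convergence of the Li--Lim iteration for minimizing $\norm{A-BXC}$ over a closed convex set both follow from one estimate, obtained by expanding two squares and comparing $(1+h)^2$ with $1+h^2$. The proof is self-contained, holds from any initial point, and gives a better constant. With the triangle inequality, the same estimate yields the exact worst-case rate, which for the optimal parameter is the square of the contraction factor of Li and Lim.
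\end{abstract}

\maketitle

\section{Introduction}

In \cite{LL}, Li and Lim gave an iterative algorithm for the generalized matrix nearness problem
\begin{equation}\label{eq:pro}
\min_{X\in\mathcal{S}}\;\norm{A-BXC},
\end{equation}
where $A\in\mathbb{R}^{m\times n}$, $B\in\mathbb{R}^{m\times p}$, $C\in\mathbb{R}^{q\times n}$, the set $\mathcal{S}\subseteq\mathbb{R}^{p\times q}$ is nonempty, closed, and convex, and the norm is the Frobenius norm. The algorithm updates an approximate solution $X_k$ together with a correction $Z_k$. Their main result \cite[Theorems~4.2 and~4.3]{LL} has two parts:
\begin{enumerate}[\upshape (i)]
\item\label{it:glob} global convergence: from any initial point, $(X_k,Z_k)$ tends to a pair $(X_*,Z_*)$ in which $X_*$ is a global minimizer;
\item\label{it:lin} linear convergence: if $B$ has full column rank and $C$ has full row rank, then every step divides $\norm{X_k-X_*}^2+\norm{Z_k-Z_*}^2$ by at least $1+\delta$, for an explicit $\delta>0$.
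\end{enumerate}
We will deduce both from Lemma~\ref{lem:main}, whose proof consists of two displayed formulas. Part~\eqref{it:glob} presupposes that a minimizer exists. We state this hypothesis explicitly and show in Section~\ref{sec:exist} that it is automatic for every convex constraint in \cite{LL} but one, for which it can fail.

The algorithm is an instance of the alternating direction method of multipliers, or equivalently of Douglas--Rachford splitting \cite{LM}, and three kinds of earlier proofs bear on it.
\begin{enumerate}[\upshape (a)]
\item The proof in \cite{LL} is of the type given by Deng and Yin \cite{DY}. It combines the projection inequality with three bounds on the gradient: strong monotonicity between an iterate and the solution, strong monotonicity between consecutive iterates, and cocoercivity. These are assembled with a three-point identity and a tuned convex combination.
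\item Svaiter \cite{Sv1}, \cite[Lemma~3.1]{Sv2} showed that the distance in \eqref{it:lin} is nonincreasing, and Bauschke and Moursi \cite[Theorem~2.7(iv)]{BM} gave an identity for its decrease. These arguments yield \eqref{it:glob} but no linear rate.
\item Lions and Mercier \cite[Proposition~4]{LM} obtained a linear rate by following the sum $X_k+Z_k$. Giselsson and Boyd \cite{GB} found the sharp rate for this sum by proving that a reflected proximal operator is a contraction; see also \cite{GTSJ} for a spectral analysis of quadratic problems. This concerns a different distance from the one in \eqref{it:lin}, and the rank-deficient case of \eqref{it:glob} needs a separate argument.
\end{enumerate}
Our proof is closest to (b). The expansion of squares in Lemma~\ref{lem:main} is a form of the Bauschke--Moursi identity, whose idea goes back to \cite{LM}, and the passage from the lemma to \eqref{it:glob} is the usual Fej\'er argument, as in \cite{Sv2}. What we add is the observation that the cross term discarded in (b) already contains all of \eqref{it:lin}: in singular vector coordinates, the constant $\delta$ is read off from a bound on $h+1/h$. This removes the three gradient bounds and their assembly in (a), makes the reflected operators in (c) unnecessary, and leaves a single argument for both parts. Section~\ref{sec:rate}, which is not needed for \eqref{it:glob} or \eqref{it:lin}, draws two further consequences from the lemma.

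We write $\ip{X}{Y}=\tr(X^\tp Y)$ and let $P$ denote the nearest-point projection onto $\mathcal{S}$. Padding with zeros if necessary, we take $m\ge p$ and $n\ge q$. References to statements in \cite{LL,BM,GB} are to their arXiv versions. We do not discuss the variant with repeated projections in \cite[Section~4.2]{LL} or the algorithm for Schatten norms in \cite{WLL}, which are different iterations.

\section{Iterative solution}\label{sec:iter}

Let $B=U_B\Sigma_BV_B^\tp$ and $C=U_C\Sigma_CV_C^\tp$ be thin singular value decompositions, so that $V_B\in\mathbb{R}^{p\times p}$ and $U_C\in\mathbb{R}^{q\times q}$ are orthogonal. Set $\sigma_{ij}\coloneqq\sigma_i(B)\sigma_j(C)\ge0$ for $i=1,\dots,p$ and $j=1,\dots,q$. Algorithm~\ref{algo:iter} restates \cite[Algorithm~5]{LL}, with the parameter $\lambda$ left free.

\begin{algorithm}[htb]
\caption{The Li--Lim iteration}\label{algo:iter}
\begin{algorithmic}[1]
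\Require $A$, $B$, $C$, any $\lambda>0$, and any $X_0,Z_0\in\mathbb{R}^{p\times q}$;
\For{$k=0,1,2,\dots$}
\State $Y_{k+1}=P(X_k-Z_k)$ and $W=Y_{k+1}+Z_k$;
\State $(a_{ij})=U_B^\tp(A-BWC)V_C$;
\State $D=\bigl(\sigma_{ij}a_{ij}/(\sigma_{ij}^2+\lambda)\bigr)$;
\State $X_{k+1}=W+V_BDU_C^\tp$ and $Z_{k+1}=W-X_{k+1}$;
\EndFor
\end{algorithmic}
\end{algorithm}

Lines~3 and~4 say that $\Sigma_B^2D\Sigma_C^2+\lambda D=\Sigma_BU_B^\tp(A-BWC)V_C\Sigma_C$. Multiplying by $V_B$ on the left and $U_C^\tp$ on the right turns this into
\[
B^\tp B(X_{k+1}-W)CC^\tp+\lambda(X_{k+1}-W)=B^\tp(A-BWC)C^\tp.
\]
Hence one step of the algorithm is equivalent to
\begin{align}
Y_{k+1}&=P(X_k-Z_k),\label{eq:Y}\\
X_{k+1}+Z_{k+1}&=Y_{k+1}+Z_k,\label{eq:sum}\\
\lambda Z_{k+1}&=B^\tp(BX_{k+1}C-A)C^\tp.\label{eq:Z}
\end{align}
We call a sequence satisfying these equations for all $k\ge0$ a \emph{run}.

We will need the textbook optimality condition. For $X,Y\in\mathcal{S}$ and $t\in(0,1]$, moving from $X$ to $X+t(Y-X)\in\mathcal{S}$ changes $\norm{A-BXC}^2$ by
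\[
2t\ip{B^\tp(BXC-A)C^\tp}{Y-X}+t^2\norm{B(Y-X)C}^2.
\]
Taking $t\to0$ for necessity and $t=1$ for sufficiency, we see that $X\in\mathcal{S}$ solves \eqref{eq:pro} if and only if
\begin{equation}\label{eq:vi}
\ip{B^\tp(BXC-A)C^\tp}{Y-X}\ge0\quad\text{for all }Y\in\mathcal{S}.
\end{equation}
With identity matrices for $B$ and $C$, this says that $X\in\mathcal{S}$ equals $P(M)$ if and only if $\ip{X-M}{Y-X}\ge0$ for all $Y\in\mathcal{S}$. Adding two such inequalities gives the familiar
\begin{equation}\label{eq:firm}
\norm{P(M)-P(M')}^2\le\ip{M-M'}{P(M)-P(M')},
\end{equation}
so in particular $P$ is continuous. Taking $M=X_*-Z_*$ instead and comparing with \eqref{eq:vi}, we see that $X_*$ solves \eqref{eq:pro} if and only if
\begin{equation}\label{eq:opt}
X_*=P(X_*-Z_*),\qquad\text{where}\quad\lambda Z_*=B^\tp(BX_*C-A)C^\tp.
\end{equation}
We then call $(X_*,Z_*)$ an \emph{optimal pair}. It gives a constant run, with $X_k=Y_{k+1}=X_*$ and $Z_k=Z_*$.

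\section{Convergence theorems}\label{sec:conv}

Given two runs, let $\Delta X_k$, $\Delta Y_k$, $\Delta Z_k$ be the differences of their iterates, and set
\[
e_k\coloneqq\norm{\Delta X_k}^2+\norm{\Delta Z_k}^2,\qquad
h_{ij}\coloneqq\frac{\sigma_{ij}^2}{\lambda},\qquad
\gamma\coloneqq\min_{i,j}\frac{2h_{ij}}{1+h_{ij}^2}\ge0.
\]

\begin{lemma}\label{lem:main}
For any two runs and any $k\ge0$,
\begin{equation}\label{eq:main}
(1+\gamma)e_{k+1}\le\norm{\Delta X_{k+1}+\Delta Z_{k+1}}^2\le e_k-\norm{\Delta X_k-\Delta Y_{k+1}}^2.
\end{equation}
\end{lemma}
\begin{proof}
Expanding the squares and using \eqref{eq:Y} and \eqref{eq:firm}, we get
\[
\norm{\Delta Z_k+\Delta Y_{k+1}}^2+\norm{\Delta X_k-\Delta Y_{k+1}}^2
=e_k+2\norm{\Delta Y_{k+1}}^2-2\ip{\Delta X_k-\Delta Z_k}{\Delta Y_{k+1}}\le e_k.
\]
By \eqref{eq:sum}, this is the right inequality. By \eqref{eq:Z}, $\lambda\,\Delta Z_{k+1}=B^\tp B\,\Delta X_{k+1}CC^\tp$. So if $V_B^\tp\Delta X_{k+1}U_C$ has entries $x_{ij}$, then $V_B^\tp\Delta Z_{k+1}U_C$ has entries $h_{ij}x_{ij}$, and
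\[
\norm{\Delta X_{k+1}+\Delta Z_{k+1}}^2=\sum_{i,j}(1+h_{ij})^2x_{ij}^2\ge(1+\gamma)\sum_{i,j}(1+h_{ij}^2)x_{ij}^2=(1+\gamma)e_{k+1}.\qedhere
\]
\end{proof}

Unless we say otherwise, the second run will be the constant run at an optimal pair. Then $e_k=\norm{X_k-X_*}^2+\norm{Z_k-Z_*}^2$, and the lemma gives
\begin{equation}\label{eq:desc}
(1+\gamma)e_{k+1}+\norm{X_k-Y_{k+1}}^2\le e_k.
\end{equation}

\begin{theorem}[Global convergence]\label{thm:conv}
Suppose the minimum in \eqref{eq:pro} is attained. Then for every $\lambda>0$ and every $(X_0,Z_0)$, the sequence $(X_k,Z_k)$ converges to an optimal pair.
\end{theorem}
\begin{proof}
By \eqref{eq:desc}, $e_k$ is nonincreasing and $\sum_k\norm{X_k-Y_{k+1}}^2\le e_0$. So $(X_k,Z_k)$ is bounded and $X_k-P(X_k-Z_k)\to0$. By this, \eqref{eq:Z}, and continuity, the sequence has a cluster point satisfying \eqref{eq:opt}. Take that point as the optimal pair in \eqref{eq:desc}. Then $e_k$ is nonincreasing and has a subsequence tending to zero, so $e_k\to0$.
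\end{proof}

Write $\alpha\coloneqq\sigma_{\min}(B)\sigma_{\min}(C)$ and $\beta\coloneqq\sigma_{\max}(B)\sigma_{\max}(C)$ for the smallest and largest of the $\sigma_{ij}$.

\begin{theorem}[Linear convergence]\label{thm:lin}
Let $B$ have rank $p$ and $C$ have rank $q$. Then \eqref{eq:pro} has a unique minimizer $X_*$, and for every $\lambda>0$, every $(X_0,Z_0)$, and every $k\ge0$,
\[
\norm{X_k-X_*}^2+\norm{Z_k-Z_*}^2\ge(1+\delta)\bigl(\norm{X_{k+1}-X_*}^2+\norm{Z_{k+1}-Z_*}^2\bigr),
\qquad
\delta=\biggl[\frac{\lambda}{2\alpha^2}+\frac{\beta^2}{2\lambda}\biggr]^{-1}.
\]
The constant $\delta$ is largest at $\lambda=\alpha\beta$, where it equals $\alpha/\beta=1/\bigl(\kappa_2(B)\kappa_2(C)\bigr)$.
\end{theorem}
\begin{proof}
Since $\norm{BXC}\ge\alpha\norm{X}$ and $\alpha>0$, the function $\norm{A-BXC}^2$ is coercive and strictly convex, so it has exactly one minimizer in $\mathcal{S}$. The inequality follows from \eqref{eq:desc} because
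\[
\frac1\gamma=\max_{i,j}\biggl[\frac{1}{2h_{ij}}+\frac{h_{ij}}{2}\biggr]\le\frac{\lambda}{2\alpha^2}+\frac{\beta^2}{2\lambda}=\frac1\delta.
\]
By the arithmetic--geometric mean inequality, $1/\delta\ge\beta/\alpha$, with equality exactly when $\lambda=\alpha\beta$.
\end{proof}

\subsection{Existence of minimizers}\label{sec:exist}

The hypothesis of Theorem~\ref{thm:conv} is necessary, since the conclusion exhibits a minimizer. It holds under the rank conditions of Theorem~\ref{thm:lin}, and also whenever the image $\{BXC:X\in\mathcal{S}\}$ is closed. The image is closed, for all $B$ and $C$, in two cases:
\begin{enumerate}[\upshape (1)]
\item $\mathcal{S}$ is compact, as for stochastic, doubly stochastic, and correlation matrices;
\item $\mathcal{S}$ is a polyhedron, as for the Toeplitz, Hankel, circulant, symmetry, nonnegativity, prescribed eigenvector, and two-sided product constraints, because a linear image of a polyhedron is a polyhedron \cite[Theorem~19.3]{Roc}.
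\end{enumerate}
Of the convex constraints in \cite{LL}, this leaves only the positive semidefinite cone with rank-deficient $B$ or $C$. There the sublevel sets need not be bounded, contrary to the remark preceding \cite[(4.9)]{LL}, and it is known that the infimum need not be attained \cite{GS}. For example, with
\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B=I,\qquad C=\begin{bmatrix}1&0\\0&0\end{bmatrix},
\]
we have $\norm{A-BXC}^2=x_{11}^2+(1-x_{21})^2$. This is positive for every symmetric $X\succeq0$ but equals $\varepsilon^2$ at $X=\begin{bsmallmatrix}\varepsilon&1\\1&1/\varepsilon\end{bsmallmatrix}\succeq0$ for any $\varepsilon>0$.

\section{Convergence rates}\label{sec:rate}

The proof of Theorem~\ref{thm:lin} ignores the term $\norm{X_k-Y_{k+1}}^2$ in \eqref{eq:desc}. If we keep it, we find that after the first step $e_k$ contracts at the sharp rate that Giselsson and Boyd \cite[Theorem~2]{GB} obtained for the squared error in $X_k+Z_k$. The extremal examples below are adapted from \cite[Section~3.2]{GB}.

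\begin{corollary}\label{cor:sharp}
In the setting of Theorem~\ref{thm:lin}, let $\tau\coloneqq\max(\lambda/\alpha^2,\beta^2/\lambda)\ge1$. Then
\[
e_0\ge\frac{(1+\tau)^2}{1+\tau^2}\,e_1,\qquad e_k\ge\Bigl(1+\frac1\tau\Bigr)^2e_{k+1}\quad\text{for }k\ge1.
\]
For any such $B$, $C$, $\lambda$, there are $A$, $\mathcal{S}$, $X_0$, $Z_0$ with $e_0>0$ for which all of these are equalities.
\end{corollary}
\begin{proof}
As $\tau$ is the largest of the numbers $h_{ij}$ and $1/h_{ij}$, we have $\gamma=2/(\tau+1/\tau)$, and \eqref{eq:desc} gives the first inequality. For $k\ge1$, let $s=\norm{\Delta Z_k+\Delta Y_{k+1}}$ and $r=\norm{\Delta X_k-\Delta Y_{k+1}}$. By \eqref{eq:sum}, Lemma~\ref{lem:main} at $k$ and $k-1$, and the triangle inequality,
\[
(1+\gamma)(s^2+r^2)\le(1+\gamma)e_k\le\norm{\Delta X_k+\Delta Z_k}^2\le(s+r)^2.
\]
The inequality between the outer terms rearranges to $(s-\tau r)(s-r/\tau)\le0$, whence $r\ge s/\tau$. Therefore
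\[
e_k\ge(1+\tau^{-2})s^2\ge(1+\tau^{-2})(1+\gamma)e_{k+1}=(1+1/\tau)^2e_{k+1}.
\]

For equality, let $A=0$ and $N_{ij}=v_iu_j^\tp$, where $v_i$ and $u_j$ are columns of $V_B$ and $U_C$, so that $B^\tp BN_{ij}CC^\tp=\lambda h_{ij}N_{ij}$. If $\tau=1/h_{pq}$, take $\mathcal{S}=\mathbb{R}^{p\times q}$ and $(X_0,Z_0)=(N_{pq},0)$. The run is then $X_k=(1+1/\tau)^{-k}N_{pq}$, $Z_k=X_k/\tau$ for $k\ge1$. Otherwise $\tau=h_{11}$, and we take $\mathcal{S}=\{0\}$ and $(X_0,Z_0)=(0,N_{11})$. The run is then $Z_k=(1+1/\tau)^{-k}N_{11}$, $X_k=Z_k/\tau$ for $k\ge1$. In both cases $X_*=Z_*=0$, $e_0=1$, and $e_k=(1+\tau^{-2})(1+1/\tau)^{-2k}$ for $k\ge1$.
\end{proof}

Since $\tau$ is smallest at $\lambda=\alpha\beta$, the parameter chosen by Li and Lim optimizes the true worst-case rate as well as their bound. For this choice $1/\tau=\delta$, so their factor $1+\delta$ improves to $(1+\delta)^2$ after the first step.

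The lemma also gives the sublinear bound of \cite[Corollary~4.4]{LL}, by the standard argument that the squared step lengths are nonincreasing and summable.

\begin{corollary}\label{cor:sub}
In the setting of Theorem~\ref{thm:conv}, let $d_k\coloneqq\norm{X_k-X_{k+1}}^2+\norm{Z_k-Z_{k+1}}^2$. If $\lambda Z_0=B^\tp(BX_0C-A)C^\tp$, then $d_k\le e_0/(k+1)$ for $k\ge0$. For arbitrary $Z_0$, we have $d_k\le e_0/k$ for $k\ge1$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:main}, applied to the run and its shift by one index, gives $d_{k+1}\le d_k$. Its left inequality uses only \eqref{eq:Z}, so under the condition on $Z_0$ it holds for the initial iterates too. With \eqref{eq:sum} and \eqref{eq:desc}, we get for all $k\ge0$ that
\[
d_k\le\norm{X_k+Z_k-X_{k+1}-Z_{k+1}}^2=\norm{X_k-Y_{k+1}}^2\le e_k-e_{k+1}.
\]
Hence $(k+1)d_k\le d_0+\dots+d_k\le e_0$. For arbitrary $Z_0$, apply this to the run starting at $(X_1,Z_1)$ and use $e_1\le e_0$.
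\end{proof}

The first bound does need a condition on $Z_0$. For scalars $A=0$, $B=C=\lambda=1$, with $\mathcal{S}=[0,\infty)$ and $(X_0,Z_0)=(-1,1)$, we get $X_1=Z_1=1/2$ and $d_0=5/2>2=e_0$. The same example applies to \cite[Lemma~4.1]{LL}, whose comparison of consecutive iterates uses this condition implicitly when $k=0$. Our proofs of Theorems~\ref{thm:conv} and~\ref{thm:lin} make no such comparison and so cover the first step from any initial point.

\section{Conclusion}

Each step of the Li--Lim iteration moves $Y_{k+1}$ from $X_k$ to $Z_k$, discards the remainder $X_k-Y_{k+1}$, and splits $Z_k+Y_{k+1}$ into $X_{k+1}$ and $Z_{k+1}$. The move does not increase the sum of the squared errors. The discarded remainders are therefore square summable, which gives global convergence, and the split divides what is left by at least $1+\gamma$, which gives linear convergence.

The brevity of the argument owes little to the quadratic objective. If \eqref{eq:Z} is replaced by $\lambda Z_{k+1}=\nabla f(X_{k+1})$ for a twice continuously differentiable $f$ whose Hessian has eigenvalues in $[\alpha^2,\beta^2]$ with $\alpha>0$, then $\lambda\,\Delta Z_{k+1}$ is the image of $\Delta X_{k+1}$ under the Hessian averaged along a segment. In an orthonormal eigenbasis of that operator, the proof of Lemma~\ref{lem:main} goes through with $\delta$ in place of $\gamma$.

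\end{document}
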